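# THREE GAUSSIAN SUBSPACES, BUT NOT TWO, REVEAL THEIR COVARIANCE SPECTRUM UP TO SCALE IN LARGE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several independent sets of complex Gaussian observations share an unknown $M\times M$ covariance matrix, and only their column spaces are observed. We determine how many of these subspaces are needed to learn the eigenvalue distribution of the covariance, up to scale, when their dimensions grow in proportion to $M$. Two are not enough. We characterise the spectra that produce the same limiting principal angles, and show that no estimator is uniformly consistent, even when the condition number is close to one. Three are enough. An estimator built from convex programs is consistent whenever the eigenvalue distribution has a limit on $(0,\infty)$, and its Wasserstein error is $O(1/\log M)$ when the condition number is bounded. The main tool is a formula for weighted Gram determinants of the subspaces, with an error bound that does not depend on the covariance.

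***Index Terms*—** Complex Subspace Clustering, Principal Angles, Spectrum Estimation, Random Matrix Theory, Stable Polynomials.

## 1. INTRODUCTION

Multi-antenna channels can be grouped by comparing the subspaces that they span. In [1, 2], Pereira, Mestre and Gregoratti do so with the projection–Frobenius similarity, normalised by its asymptotic mean and variance under the hypothesis of a common covariance matrix. These constants depend only on the eigenvalues of the covariance, up to scale. However, the estimators in [1] use the sample covariance matrices, which cannot be computed from the subspaces. This matters when only subspaces are fed back, or when each channel is multiplied on the right by its own unknown transmit correlation or precoder.

The objective of this paper is to establish how many subspaces are needed to learn the spectrum when nothing else is observed. Spectrum estimators such as [3–6] require the observations themselves. The law of a Gaussian subspace was studied in [7]. Its maximum likelihood estimator is shown in [8] to exist uniquely from more than $M^2/(n(M-n))$ subspaces of dimension $n$, which means at least five. The limiting law of the principal angles between two subspaces is classical for the identity covariance [9, 10], and its first moment for general covariances is given in [2]. To our knowledge, the inverse problem for a fixed number of subspaces has not been considered.

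We show that, in proportional dimensions, the answer is three. Two subspaces see a certain transform of the spectrum only through its symmetrisation under a reflection (Theorem 3.1). As a result, there are random covariances with different limiting spectra under which the pair has exactly the same distribution (Theorem 3.2). A third subspace removes the ambiguity and leads to an explicit estimator (Theorem 4.1). For bounded condition numbers, it remains consistent when the dimensions and codimensions are only $M^{1-o(1)}$. This is the range of sample sizes in which [6] proves consistency from complete observations.

The contrast between two and three is reminiscent of Kotlarski's lemma [11] on the differences of three independent variables. Our proofs borrow the comparison of a Gaussian determinant with its mean from [12], and use Gurvits' notion of capacity [13]. Capacity has also been linked to limiting determinants in [14].

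## 2. PRELIMINARIES

### 2.1. Signal Model

Consider $K\ge2$ matrices
$$\mathbf X_k=\mathbf R^{1/2}\mathbf G_k\in\mathbb C^{M\times N_k},\qquad 1\le N_k<M,\tag{1}$$
where the $\mathbf G_k$ are independent and have i.i.d. standard circular complex Gaussian entries. The matrix $\mathbf R$ is positive definite, with eigenvalues $r_i$ and spectral distribution $H_{\mathbf R}=M^{-1}\sum_i\delta_{r_i}$. We only observe the orthogonal projections $\mathbf P_k$ onto the column spaces of the $\mathbf X_k$. These do not change when $\mathbf R$ is rescaled, so $H_{\mathbf R}$ can at best be recovered up to a dilation.

Write $N=\sum_kN_k$, $c_k=N_k/M$ and $c=\sum_kc_k$. In the *proportional regime*, $M\to\infty$, each $c_k$ has a limit in $(0,1)$, again denoted $c_k$, and $H_{\mathbf R}$ converges weakly to a probability measure $H$ on $(0,\infty)$. We denote the Wasserstein distance of order one by $W_1$.

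For any probability measure $H$ on $(0,\infty)$ and $u\in(0,1)$, define
$$L_H(x)=\int\log\frac{1+re^x}{1+r}\,dH(r),\qquad m_H(x)=L_H'(x)=\int\frac{re^x}{1+re^x}\,dH(r),$$
$$\ell_H(u)=\min_{x\in\mathbb R}\{L_H(x)-ux\}.$$
The function $m_H$ is an analytic bijection of $\mathbb R$ onto $(0,1)$ with $0<m_H'\le1/4$. Denoting its inverse by $\xi_H$, we have $\ell_H'=-\xi_H$ and $\ell_H''\le-4$. Dilating $H$ by a factor $a$ subtracts $\log a$ from $\xi_H$, and thus adds an affine function to $\ell_H$.

### 2.2. Subspace Comparison Using Weighted Gram Determinants

Let $\mathbf V_k$ contain an orthonormal basis of the $k$th subspace. For a positive definite $K\times K$ matrix $\mathbf A$, consider the block determinant
$$D(\mathbf A)=\frac1M\log\det\big[A_{kj}\mathbf V_k^{\mathrm H}\mathbf V_j\big]_{k,j=1}^K,$$
which does not depend on the choice of bases. Write $e^{\mathbf y}=\operatorname{diag}(e^{y_1},\dots,e^{y_K})$. The deterministic counterpart of $D$ is
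$$\mathcal D_H(\mathbf A)=\min_{\mathbf y\in\mathbb R^K}\Phi_H(\mathbf A,\mathbf y)-\sum_k\ell_H(c_k),$$
$$\Phi_H(\mathbf A,\mathbf y)=\int\log\frac{\det(\mathbf I+r\mathbf Ae^{\mathbf y})}{(1+r)^K}\,dH(r)-\sum_kc_ky_k.$$
The minimum is attained, because $\mathbf A\succeq a\mathbf I$ gives the coercive lower bound $\sum_k[L_H(y_k+\log a)-c_ky_k]$. Note that $\mathcal D_H(\mathbf I)=0$. For unitary $\mathbf O$, the Cauchy–Binet formula gives
$$\det(\mathbf I+r\mathbf Oe^{\mathbf x}\mathbf O^{\mathrm H}e^{\mathbf y})=\sum_{|S|=|S'|}r^{|S|}\,|\det\mathbf O_{S,S'}|^2\exp\Big(\sum_{k\in S}y_k+\sum_{l\in S'}x_l\Big).$$
Hence $\Phi_H(\mathbf Oe^{\mathbf x}\mathbf O^{\mathrm H},\mathbf y)$ is jointly convex in $(\mathbf x,\mathbf y)$.

**Theorem 2.1.** Fix a $K\times K$ unitary matrix $\mathbf O$ and $\delta\in(0,1)$. For every positive definite $\mathbf R$, with probability at least $1-\delta$,
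$$\sup_{\mathbf x\in\mathbb R^K}\big|D(\mathbf Oe^{\mathbf x}\mathbf O^{\mathrm H})-\mathcal D_{H_{\mathbf R}}(\mathbf Oe^{\mathbf x}\mathbf O^{\mathrm H})\big|\le C_K\frac{\log(N/\delta)}{M},$$
where $C_K$ depends only on $K$.

*Proof. Step 1: a negative moment.* Let $f$ be a finite sum of terms $|\det[\mathbf B,\mathbf C_1\mathbf G_1,\dots,\mathbf C_K\mathbf G_K]|^2$. The deterministic matrices $\mathbf B$ (possibly empty) and $\mathbf C_k$ may vary from term to term. We claim that, if $\mathbb Ef>0$,
$$\mathbb E\big[(f/\mathbb Ef)^{-1/2}\big]\le\prod_k\sqrt{\pi N_k}.\tag{2}$$

Put $n=N_K$ and $Z=|\det\mathbf G_0|^2/n!$, with $\mathbf G_0$ an $n\times n$ standard complex Gaussian matrix. The variable $n!Z$ is a product of independent Gamma variables of shapes $1,\dots,n$. Since $\Gamma(j-\frac12)^2\le\Gamma(j)^2/(j-1)$ for $j\ge2$,
$$\mathbb EZ^{-1/2}=\prod_{j=1}^n\frac{\sqrt j\,\Gamma(j-\frac12)}{\Gamma(j)}\le\sqrt{\pi n}.$$

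Fix $\mathbf G_1,\dots,\mathbf G_{K-1}$, and let a bar denote expectation over $\mathbf G_K$. Every term of $f$ that does not vanish identically can be written as
$$f_i=|\det[\mathbf Y,\mathbf C\mathbf G_K]|^2=\det(\mathbf Y^{\mathrm H}\mathbf Y)\,|\det(\mathbf Q^{\mathrm H}\mathbf C\mathbf G_K)|^2,$$
where $\mathbf Q$ is an orthonormal basis of the orthogonal complement of the range of $\mathbf Y$. Thus $f_i/\bar f_i$ has the law of $Z$. The ratio $f/\bar f$ is a convex combination of the $f_i/\bar f_i$, so Jensen's inequality gives $\overline{f^{-1/2}}\le\sqrt{\pi n}\,\bar f^{-1/2}$.

By Cauchy–Binet, $\bar f_i=n!\sum_S|\det[\mathbf Y,\mathbf C_S]|^2$, where $\mathbf C_S$ runs over the selections of $n$ columns of $\mathbf C$. Therefore $\bar f$ has the same form as $f$, with one Gaussian block fewer, and (2) follows by induction.

*Step 2: comparison with the mean.* By (2) and Markov's inequality, $f/\mathbb Ef\in[1/\omega,\omega]$ outside an event of probability at most $\omega^{-1}+\omega^{-1/2}(\pi N)^{K/2}$.

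Let $\mathbf G=\operatorname{diag}(\mathbf G_1,\dots,\mathbf G_K)$ and $\mathbf A=\mathbf O\operatorname{diag}(\boldsymbol\lambda)\mathbf O^{\mathrm H}$. Changing bases from $\mathbf V_k$ to $\mathbf X_k$ gives
$$e^{MD(\mathbf A)}=\frac{\psi(\boldsymbol\lambda)}{\prod_k\det(\mathbf X_k^{\mathrm H}\mathbf X_k)},\qquad\psi(\boldsymbol\lambda)=\det\big(\mathbf G^{\mathrm H}(\mathbf A\otimes\mathbf R)\mathbf G\big).\tag{3}$$
Apply Cauchy–Binet to $(\mathbf O^{\mathrm H}\otimes\mathbf R^{1/2})\mathbf G$. It shows that $\psi$ is a polynomial with at most $(N+1)^{K-1}$ coefficients, each of the form considered in Step 1. The factors of the denominator also have that form, with a single Gaussian block.

Take $\log\omega$ to be a sufficiently large multiple of $\log(N/\delta)$, depending only on $K$. With probability at least $1-\delta$, all these nonnegative variables lie within a factor $\omega$ of their means. The same is then true of $\psi(\boldsymbol\lambda)$, simultaneously for all positive $\boldsymbol\lambda$.

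*Step 3: the mean.* A maximal minor $\det\mathbf G_S$ vanishes unless $S$ contains exactly $N_k$ rows of the $k$th block for each $k$. The remaining minors are orthogonal in $L^2$, with squared norm $\prod_kN_k!$. Hence $\mathbb E\psi=q_*\prod_kN_k!$, where $q_*$ is the coefficient of $\prod_kt_k^{N_k}$ in
$$q(\mathbf t)=\det\big(\mathbf I+(\mathbf A\operatorname{diag}\mathbf t)\otimes\mathbf R\big)=\prod_i\det(r_i\mathbf A)\det\big((r_i\mathbf A)^{-1}+\operatorname{diag}\mathbf t\big).$$
This polynomial has nonnegative coefficients and does not vanish when all $\operatorname{Im}t_k>0$. Every such polynomial satisfies Gurvits' inequality ([13, Theorem 4.12], applied to the extraction of a coefficient):
$$\prod_k\frac{N_k^{N_k}e^{-N_k}}{N_k!}\le\frac{q_*}{\operatorname{Cap}(q)}\le1,\qquad\operatorname{Cap}(q)=\inf_{\mathbf t>0}\frac{q(\mathbf t)}{\prod_kt_k^{N_k}}.$$
The left side is at least $\prod_k(e\sqrt{N_k})^{-1}$, and
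$$\frac1M\log\operatorname{Cap}(q)=\min_{\mathbf y}\Phi_{H_{\mathbf R}}(\mathbf A,\mathbf y)+K\int\log(1+r)\,dH_{\mathbf R}.$$
The same computation with one block and $\mathbf A=1$ applies to each factor of the denominator in (3), for which the minimum is $\ell_{H_{\mathbf R}}(c_k)$. The factorials and the integrals of $\log(1+r)$ cancel in the ratio, and the theorem follows. □

The next lemma extracts values of $\ell_H$ from $\mathcal D_H$. By Horn's theorem [15], a matrix $\mathbf O$ as in its statement exists whenever $\mathbf u$ majorises $(c_1,\dots,c_K)$.

**Lemma 2.2.** Let $\mathbf u\in(0,1)^K$, and let $\mathbf O$ be unitary with $\sum_l|O_{kl}|^2u_l=c_k$ for all $k$. Then
$$\min_{\mathbf x}\big\{\mathcal D_H(\mathbf Oe^{\mathbf x}\mathbf O^{\mathrm H})-\mathbf u^{\mathrm T}\mathbf x\big\}=\sum_l\ell_H(u_l)-\sum_k\ell_H(c_k).$$

*Proof.* The function $\Phi_H(\mathbf Oe^{\mathbf x}\mathbf O^{\mathrm H},\mathbf y)-\mathbf u^{\mathrm T}\mathbf x$ is jointly convex. At $\mathbf y=\mathbf 0$ it equals $\sum_l[L_H(x_l)-u_lx_l]$, and its derivative in $y_k$ is $\sum_l|O_{kl}|^2m_H(x_l)-c_k$. The point $x_l=\xi_H(u_l)$, $\mathbf y=\mathbf 0$ is therefore stationary. It is thus a global minimum, with value $\sum_l\ell_H(u_l)$. □

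## 3. WHAT TWO SUBSPACES REVEAL

Let $K=2$, denote the principal angles by $\alpha_j$, $j\le\min(N_1,N_2)$, and put $\mathbf A_\rho=\left[\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right]$ for $0\le\rho<1$.

**Theorem 3.1.** In the proportional regime, $M^{-1}\sum_j\delta_{\cos^2\alpha_j}$ converges weakly, with probability one, to the measure $\nu_H$ on $[0,1]$ that has mass $\min(c_1,c_2)$ and satisfies
$$\int\log(1-\rho^2t)\,d\nu_H(t)=\mathcal D_H(\mathbf A_\rho),\qquad0\le\rho<1.\tag{4}$$
Moreover, $\nu_H=\nu_{H'}$ if and only if
$$\xi_H(u)-\xi_H(c-u)=\xi_{H'}(u)-\xi_{H'}(c-u)\quad\text{whenever }u,\,c-u\in(0,1).\tag{5}$$

*Proof.* We have $D(\mathbf A_\rho)=M^{-1}\sum_j\log(1-\rho^2\cos^2\alpha_j)$. The convex functions $\Phi_{H_{\mathbf R}}(\mathbf A,\cdot)$ converge pointwise to $\Phi_H(\mathbf A,\cdot)$, since the integrand is bounded and continuous in $r$. The limit is coercive, so the minima converge. The $\mathbf A_\rho$ have common eigenvectors, so Theorem 2.1 with $\delta=M^{-2}$ shows that, almost surely, $D(\mathbf A_\rho)\to\mathcal D_H(\mathbf A_\rho)$ for all $\rho$. Every subsequential limit of the empirical measure thus satisfies (4), which determines its moments.

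Put $\Sigma_H(u)=\ell_H(u)+\ell_H(c-u)$. Condition (5) says that $\Sigma_H-\Sigma_{H'}$ is constant.

Suppose that $\nu_H=\nu_{H'}$. Every positive definite $2\times2$ matrix has the form $\mathbf E^{\mathrm H}\mathbf A_\rho\mathbf E$ with $\mathbf E$ diagonal, and a translation of $\mathbf y$ gives
$$\mathcal D_H(\mathbf E^{\mathrm H}\mathbf A_\rho\mathbf E)=\mathcal D_H(\mathbf A_\rho)+\sum_kc_k\log|E_{kk}|^2.$$
Hence $\mathcal D_H=\mathcal D_{H'}$. By Lemma 2.2, $\Sigma_H-\Sigma_{H'}$ is constant for $\max(c_1,c_2)\le u<\min(1,c)$. By analyticity, it is constant on its whole domain.

Conversely, let $e^{x_1},e^{x_2}$ be the eigenvalues of $\mathbf Ae^{\mathbf y}$. Minimising $\Phi_H$ along the line $\mathbf y+(s,s)$ amounts to computing
$$\min_s\{L_H(x_1+s)+L_H(x_2+s)-cs\}=\max_u\{\Sigma_H(u)+ux_1+(c-u)x_2\}.$$
Here "$\ge$" follows from the definition of $\ell_H$, and equality holds at the minimising $s$ with $u=m_H(x_1+s)$. Thus (5) implies that $\mathcal D_H-\mathcal D_{H'}$ is constant. It vanishes at $\mathbf A=\mathbf I$, so $\nu_H=\nu_{H'}$. □

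Theorem 3.1 leaves open whether finer features of the angles could resolve the ambiguity. The next result shows that in general they cannot. Let $\mathcal W_n(T)$ denote the $n\times n$ complex Wishart law with $T$ degrees of freedom and identity covariance.

**Theorem 3.2.** Assume that $N=N_1+N_2\le M$. Fix a positive definite $\mathbf R_0$ and an integer $T\ge M$. Let $\mathbf U$ be Haar unitary, $\mathbf S_+\sim\mathcal W_M(T)$ and $\mathbf S_-^{-1}\sim\mathcal W_M(T+M-N)$, independent of each other and of the $\mathbf G_k$. Then $(\mathbf P_1,\mathbf P_2)$ has the same distribution under the two random covariances
$$\mathbf R_\pm=\mathbf S_\pm^{1/2}\,\mathbf U\mathbf R_0\mathbf U^{\mathrm H}\,\mathbf S_\pm^{1/2}.$$

*Proof.* For a positive definite $N\times N$ matrix $\boldsymbol\Omega$, let $\langle\boldsymbol\Omega\rangle$ be its class under $\boldsymbol\Omega\mapsto\mathbf E^{\mathrm H}\boldsymbol\Omega\mathbf E$, where $\mathbf E$ is invertible and block diagonal with blocks of sizes $N_1,N_2$. Whitening the diagonal blocks and taking a singular value decomposition reduces $\boldsymbol\Omega$ to a direct sum of matrices $\mathbf A_{\rho_j}$ and an identity. The $\rho_j$ label the class. For the Gram matrix of $[\mathbf X_1,\mathbf X_2]$, they are the $\cos\alpha_j$. We use two facts.

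(i) $\langle\boldsymbol\Omega^{-1}\rangle=\langle\boldsymbol\Omega\rangle$. Indeed, $\mathbf A_\rho^{-1}=\mathbf E\mathbf A_\rho\mathbf E$ for $\mathbf E=(1-\rho^2)^{-1/2}\operatorname{diag}(1,-1)$.

(ii) Let $\mathbf W$ be a unitarily invariant random positive definite matrix, and let $\mathbf B$ be fixed with $N$ linearly independent columns. Then the law of $\langle\mathbf B^{\mathrm H}\mathbf W\mathbf B\rangle$ depends on $\mathbf B$ only through $\langle\mathbf B^{\mathrm H}\mathbf B\rangle$. Indeed, any matrix of the same size that gives the same class is $\mathbf U_0\mathbf B\mathbf E$ with $\mathbf U_0$ unitary.

Write $\mathbf G=[\mathbf G_1,\mathbf G_2]=\mathbf Q\mathbf B$ with $\mathbf B=(\mathbf G^{\mathrm H}\mathbf G)^{1/2}$, and condition on $\mathbf G$. The matrix $\mathbf Q^{\mathrm H}\mathbf S_+\mathbf Q$ has law $\mathcal W_N(T)$. So does $(\mathbf Q^{\mathrm H}\mathbf S_-\mathbf Q)^{-1}$: it is a Schur complement of $\mathbf S_-^{-1}$, that is, the Gram matrix of $N$ Gaussian vectors in $\mathbb C^{T+M-N}$ after projecting out $M-N$ independent ones. For $\mathbf W\sim\mathcal W_N(T)$, facts (i) and (ii) give
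$$\langle\mathbf B\mathbf W^{-1}\mathbf B\rangle=\langle\mathbf B^{-1}\mathbf W\mathbf B^{-1}\rangle\overset{d}{=}\langle\mathbf B\mathbf W\mathbf B\rangle,$$
because $\langle\mathbf B^{-2}\rangle=\langle\mathbf B^2\rangle$. Hence the two classes $\langle\mathbf G^{\mathrm H}\mathbf S_\pm\mathbf G\rangle$ have the same law. Applying (ii) to $\mathbf U\mathbf R_0\mathbf U^{\mathrm H}$ and $\mathbf S_\pm^{1/2}\mathbf G$ gives the same conclusion for $\langle\mathbf G^{\mathrm H}\mathbf R_\pm\mathbf G\rangle$.

The principal angles therefore have the same joint law in both cases. They determine the pair of subspaces up to a unitary transformation, and both laws of the pair are unitarily invariant. □

**Corollary 3.3.** Let $\kappa>1$, and let $N_1/M$ and $N_2/M$ have limits in $(0,1)$. There is $\gamma>0$ such that every estimator $\tilde H$ built from $(\mathbf P_1,\mathbf P_2)$ satisfies
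$$\liminf_{M\to\infty}\ \sup_{\mathbf R}\ \mathbb P\big(W_1(\tilde H,H_{\mathbf R})\ge\gamma\big)\ge\tfrac12,$$
where $\mathbf R$ ranges over the covariances with trace $M$ and condition number at most $\kappa$.

*Proof.* Consider first the values of $M$ with $N\le M$. Take $\mathbf R_0=\mathbf I$ and $T/M\to\tau>1$, and rescale $\mathbf R_\pm$ to trace $M$. The spectral distribution of a Wishart matrix converges to the Marchenko–Pastur law, and its extreme eigenvalues converge to the edges of that law [16]. For $\tau$ large, both condition numbers are therefore below $\kappa$ with probability tending to one.

Moreover, $H_{\mathbf R_\pm}$ converge in $W_1$ to laws $H_\pm$ with mean one and variances $1/\tau$ and $1/(\tau-c)$, respectively. These laws differ, so $\gamma=W_1(H_+,H_-)/3$ is positive. The estimator has the same distribution in both experiments. Hence, for one of the two signs, it is at distance at least $3\gamma/2$ from $H_\pm$ with probability at least $1/2$.

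If $N>M$, the orthogonal complements of the subspaces follow model (1) with covariance $\mathbf R^{-1}$ and total dimension $2M-N<M$. We apply the same construction to $\mathbf R^{-1}$. Two laws that are not dilations of each other remain so after inversion, so the argument is unchanged. □

## 4. ESTIMATOR OF THE SPECTRUM FROM THREE SUBSPACES

With three subspaces, the vector $\mathbf u$ in Lemma 2.2 has two degrees of freedom, and a mixed difference isolates one of the three terms $\ell_H(u_l)$. We first describe the resulting estimator and then state its accuracy.

Order the dimensions so that $N_1\ge N_2\ge N_3$, and assume that $\min(N_3,M-N_1)\ge2$. Put
$$w=\frac1M\Big\lfloor\frac{\min(N_3,M-N_1)}2\Big\rfloor\le\frac14,\qquad I=[c_3-w,c_3]\subset[w,1-w],\qquad I_M=I\cap\tfrac1M\mathbb Z.$$

*Step 1.* For real $a,b\ge0$ with $a+b\le w$, the vector $\mathbf u=(c_1+a,\,c_2+b,\,c_3-a-b)$ lies in $(0,1)^3$ and majorises $(c_1,c_2,c_3)$. Choose a deterministic $\mathbf O$ as in Lemma 2.2 and define
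$$\hat\Lambda(a,b)=\inf_{\mathbf x\in\mathbb R^3}\big\{D(\mathbf Oe^{\mathbf x}\mathbf O^{\mathrm H})-\mathbf u^{\mathrm T}\mathbf x\big\}.$$
This is a convex program, since $\psi$ in (3) has nonnegative coefficients.

*Step 2.* Define $\hat\ell$ on $I_M$ by the following square linear system. At both endpoints of $I$, set $\hat\ell(v)=-v\log v-(1-v)\log(1-v)$. At each interior grid point $v=c_3-h$, with $d=\min(h,w-h)$, require
$$\hat\ell(v-d)-2\hat\ell(v)+\hat\ell(v+d)=\hat\Lambda(h,d)-\hat\Lambda(h,0)-\hat\Lambda(h-d,d)+\hat\Lambda(h-d,0).\tag{6}$$

*Step 3.* For $x\in\mathbb R$, let $\hat m(x)$ be the largest maximiser of $\hat\ell(v)+vx$ over $v\in I_M$.

*Step 4.* Let $J$ be the set of $x$ for which $\hat m(x)$ is at distance at least $w/4$ from both endpoints of $I$. Fix a compact set $\mathcal K\subset[0,\infty]$. Let $\hat H$ minimise the convex functional $\sup_{x\in J}|m_{H'}(x)-\hat m(x)|$ over the probability measures $H'$ on $\mathcal K$. Here the integrand of $m_{H'}$ is extended to $r\in\{0,\infty\}$ by continuity.

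The output is set arbitrarily if an infimum is infinite or $J$ is empty. The endpoint values in Step 2 fix the scale. Accordingly, our target is the unique dilation $H^\circ$ of $H_{\mathbf R}$ such that
$$\int_I\xi_{H^\circ}(v)\,dv=\int_I\log\frac v{1-v}\,dv.\tag{7}$$
We write $\Pi_I(v)$ for the point of $I$ nearest to $v$.

**Theorem 4.1.** Consider three subspaces following (1), with dimensions as above. There is an absolute constant $C$ for which the following statements hold.

(a) For every positive definite $\mathbf R$, with probability at least $1-M^{-2}$,
$$\sup_{x\in\mathbb R}\big|\hat m(x)-\Pi_I(m_{H^\circ}(x))\big|\le C\sqrt{\frac{\log M}M}.$$

(b) In the proportional regime, with $\mathcal K=[0,\infty]$, the estimator $\hat H$ converges weakly to a dilation of $H$ with probability one.

(c) If $\mathbf R$ has condition number at most $\kappa$ and $\mathcal K=[1/\kappa,\kappa]$, then with probability at least $1-M^{-2}$,
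$$W_1(\hat H,H^\circ)\le C\kappa^3\,\frac{\log(1/w)}{\log M}.$$

*Proof of (a).* At most $4M$ values of $\hat\Lambda$ are used. Apply Theorem 2.1 to each, with $\delta=1/(4M^3)$, and then Lemma 2.2. With probability at least $1-M^{-2}$, every value $\hat\Lambda(a,b)$ in (6) is within $\varepsilon=C'\log M/M$ of
$$\ell(c_1+a)+\ell(c_2+b)+\ell(c_3-a-b)-\sum_k\ell(c_k),$$
where $\ell=\ell_{H_{\mathbf R}}$ and $C'$ is absolute. This expression is unchanged by adding an affine function to $\ell$, so we may take $\ell=\ell_{H^\circ}$. In the combination (6), the first two terms and the constant cancel. The right side of (6) is therefore within $4\varepsilon$ of $\ell(v-d)-2\ell(v)+\ell(v+d)$.

By (7), $\hat\ell-\ell$ takes the same value at both endpoints of $I$. Subtract this value and call the result $g$. One of the points $v\pm d$ is an endpoint, so
$$2\max|g|\le\max|g|+4\varepsilon,$$
and $\max|g|\le4\varepsilon$. The same argument with $\varepsilon=0$ shows that the system in Step 2 is nonsingular.

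Fix $x$. The function $\chi(v)=\ell(v)+vx$ has $\chi''\le-4$ and is maximised over $I$ at $v^*=\Pi_I(m_{H^\circ}(x))$. Let $v'$ be the grid point nearest to $v^*$ in the closed segment between $v^*$ and $\hat m(x)$. Then
$$2(\hat m(x)-v')^2\le\chi(v')-\chi(\hat m(x))\le8\varepsilon.$$
Hence $|\hat m(x)-v^*|\le\beta:=2\sqrt\varepsilon+1/M$, which proves (a).

We record a consequence for the other two parts. Suppose that $\beta\le w/8$ and that $H^\circ$ is supported in $\mathcal K$. For $x\in J$, the point $v^*$ is interior to $I$, so it equals $m_{H^\circ}(x)$. Thus $H^\circ$ achieves a value of at most $\beta$ in Step 4. Let $I_0$ be the interval of length $w/4$ centred in $I$. Then $J$ contains every $x$ with $m_{H^\circ}(x)\in I_0$, and therefore
$$|m_{\hat H}(x)-m_{H^\circ}(x)|\le2\beta\quad\text{whenever }m_{H^\circ}(x)\in I_0.\tag{8}$$

*Proof of (b).* The interval $I$ converges to a nondegenerate compact subinterval of $(0,1)$, and $\xi_{H_{\mathbf R}}\to\xi_H$ locally uniformly. By (7), $H^\circ$ converges to a dilation $H^*$ of $H$. By the Borel–Cantelli lemma, (8) holds for all large $M$ with probability one.

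Let $H'$ be a subsequential limit of $\hat H$ on the compact space $[0,\infty]$. By (8), $m_{H'}=m_{H^*}$ on an interval, and hence on $\mathbb R$ by analyticity. Letting $x\to\pm\infty$ shows that $H'$ has no mass at $0$ or $\infty$. Uniqueness of the Stieltjes transform then gives $H'=H^*$.

*Proof of (c).* By (7), $\xi_{H^\circ}(v)=\log\frac v{1-v}$ for some $v$. This forces the point $1$ to lie between the extreme points of the support of $H^\circ$, so that this support lies in $[1/\kappa,\kappa]$. In particular, $W_1(\hat H,H^\circ)\le\kappa$. We may therefore assume that $w\ge M^{-1/8}$ and that $M$ exceeds an absolute constant. Then $\beta/w\le M^{-1/4}\le1/8$, and (8) applies.

In the variable $p=e^x/(1+e^x)$, a probability measure $H'$ on $\mathcal K$ has
$$m_{H'}=p+p(1-p)\int\frac{r-1}{1+p(r-1)}\,dH'(r).$$
This function of $p$ is $\kappa$-Lipschitz and fixes $0$ and $1$. Hence (8) holds on an interval $|p-p_0|\le z_0:=w/(8\kappa)$, on which $p(1-p)\ge w/(2\kappa)$. Put
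$$\varphi(r)=\frac{r-1}{1+p_0(r-1)},\qquad F(z)=\int\frac{\varphi}{1+z\varphi}\,d(\hat H-H^\circ).$$
On $\mathcal K$ we have $|\varphi|\le\kappa$ and $\varphi'\ge\kappa^{-2}$. Thus $F$ is analytic and bounded by $4\kappa$ on the disc $|z|\le1/(2\kappa)$. Since $m_{\hat H}-m_{H^\circ}=p(1-p)F(p-p_0)$, we also have $|F|\le4\kappa M^{-1/4}$ on the segment $[-z_0,z_0]$.

Apply Hadamard's three circles theorem to $\zeta\mapsto F(z_0(\zeta+\zeta^{-1})/2)$ on the annulus $1\le|\zeta|\le4/w$, whose image lies in the above disc. On $|\zeta|=2/w$, it gives
$$|F|\le4\kappa M^{-\theta/4},\qquad\theta=\frac{\log2}{\log(4/w)}.$$
The image of that circle is an ellipse enclosing the disc $|z|\le1/(16\kappa)$. The maximum principle and Cauchy's estimates now yield
$$\Big|\int(\varphi/\kappa)^j\,d(\hat H-H^\circ)\Big|\le16^jM^{-\theta/4},\qquad j\ge1.$$

By [6, Proposition 1], two probability measures on $[-1,1]$ whose first $n$ moments differ by a vector of Euclidean norm $\Delta$ satisfy $W_1\le C_0(1/n+3^n\Delta)$, with $C_0$ absolute. We apply this to the images of $\hat H$ and $H^\circ$ under $\varphi/\kappa$, a map whose inverse is $\kappa^3$-Lipschitz. This gives
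$$W_1(\hat H,H^\circ)\le C_0\kappa^3\big(1/n+100^nM^{-\theta/4}\big).$$
Take $n=\lfloor\theta\log M/40\rfloor$, the claim being trivial if $n=0$. Then $100^n\le M^{\theta/8}$, so both terms are $O(1/(\theta\log M))$. Finally, $1/\theta\le3\log(1/w)$. □

## 5. CLOSED-FORM ILLUSTRATION

We now return to the hierarchical clustering method of [1]. The limit of its similarity $M^{-1}\operatorname{tr}(\mathbf P_1\mathbf P_2)$ under a common covariance is the first moment of $\nu_H$. For relative dimensions $a$ and $b$, differentiating (4) in $\rho^2$ at zero recovers the null mean of [2]:
$$\eta_H(a,b)=\int\frac{rt_a}{1+rt_a}\,\frac{rt_b}{1+rt_b}\,dH(r)=\frac{at_b-bt_a}{t_b-t_a},\qquad t_u=e^{\xi_H(u)},$$
with the case $a=b$ understood by continuity.

Consider the laws $H_\pm$ in the proof of Corollary 3.3, with $c<1$. The Marchenko–Pastur equation gives, up to constant factors,
$$t_u^+=\frac u{(1-u)(\tau-u)},\qquad t_u^-=\frac{u(\tau-c+u)}{1-u}.$$
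Their ratio is invariant under $u\mapsto c-u$, as (5) requires. Substituting, we obtain
$$\eta_{H_+}(a,b)=ab\Big(1+\frac{(1-a)(1-b)}{\tau-ab}\Big),\qquad\eta_{H_-}(a,b)=ab\Big(1+\frac{(1-a)(1-b)}{\tau-ab+a+b-c}\Big).$$
These agree if and only if $a+b=c$. For $\tau=2$ and $c_1=c_2=1/4$, the values are as follows.

| Comparison | $(a,b)$ | $\eta_{H_+}$ | $\eta_{H_-}$ |
|---|---|---|---|
| Two single subspaces | $(1/4,1/4)$ | $5/62$ | $5/62$ |
| Merged pair against a third | $(1/2,1/4)$ | $3/20$ | $5/34$ |

The two members of a cluster therefore cannot predict the null mean of the next merge. Once three subspaces share the covariance, Theorem 4.1(b) shows that $\eta_{\hat H}(a,b)\to\eta_H(a,b)$ almost surely for all $a,b\in(0,1)$, because $\eta_H$ is weakly continuous and invariant under dilations. The three subspaces must be used jointly: in this example, every pair of subspaces of relative dimension $1/4$ has the same limiting angles under $H_+$ and $H_-$.

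## 6. CONCLUSION

For complex Gaussian subspaces with a common covariance and proportional dimensions, three is the smallest number from which the covariance spectrum can be consistently recovered up to scale. The limiting angles between two subspaces determine exactly the differences $\xi_H(u)-\xi_H(c-u)$, whereas a third subspace determines $\xi_H$ up to an additive constant. The resulting estimates of the null mean are consistent to first order. We have not established the finer accuracy needed to centre a central limit theorem, nor the optimality of the rate in Theorem 4.1(c).
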